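# A comparison proof of the eigenvalue bounds for the $K_{2.5}$ system arising in interior methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the eigenvalue bounds of Ghannad, Orban, and Saunders for the matrix $K_{2.5}$ of interior methods for convex optimization. The assumptions are theirs: a positive semidefinite Hessian, positive iterates, and regularization by multiples of the identity with a positive dual parameter. In the semidefinite order, $K_{2.5}$ lies between two matrices whose spectra are known explicitly. That one comparison gives all four bounds, the inertia, and the multiplicity of the eigenvalue caused by dependent constraints. It also gives bounds in the limit, under strict complementarity and positive definiteness of the regularized Hessian on the inactive variables. There, we show that parts of the original statement need correction.

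**Keywords:** Convex optimization, interior methods, saddle-point matrices, eigenvalue bounds, inertia, Weyl monotonicity

## 1 Introduction

Our setting is the regularized convex problem

$$\underset{x,\,r}{\text{minimize}}\ \ \phi(x)+\tfrac12\delta_1^2\|x\|^2+\tfrac12\|r\|^2\quad\text{subject to}\quad Ax+\delta_2r=b,\ \ x\ge0,\tag{1}$$

with $\phi:\mathbb R^n\to\mathbb R$ convex and $\mathcal C^2$, $A\in\mathbb R^{m\times n}$, $\delta_1\ge0$ and $\delta_2>0$. Ghannad, Orban, and Saunders (2020) write the step equations of an interior method for (1) with a symmetric matrix $K_{2.5}$ of order $n+m$. Their main result, Theorem 1, encloses its spectrum in one negative and one positive interval, and determines when and how often $\delta_2^2$ is an eigenvalue.

Their proof estimates the blocks of $K_{2.5}$. It then takes two endpoints from Friedlander and Orban (2012, Theorem 5.1) and obtains the other two by adapting the proof of that theorem. These bounds go back to Rusten and Winther (1992) and Silvester and Wathen (1994). The traditional technique, known as *energy estimates*, manipulates the block equations of an eigenvector to obtain one inequality for each endpoint. Bradley and Greif (2026, Section 4.3.1) review it together with the simpler *R-matrix* technique, which reaches only the two outer endpoints.

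The shortest earlier argument we know for all four endpoints is that of Bergamaschi and Bergamaschi (2026, Theorem 4); see also Bergamaschi, Martínez, Pearson, and Potschka (2025). It eliminates one block of the eigenvector, derives a quadratic equation whose coefficients are Rayleigh quotients, and examines how the roots vary with those quotients.

We instead replace the leading block by a multiple of the identity. This moves all eigenvalues in a known direction, to positions that can be written down. Both ingredients are classical. Monotonicity of eigenvalues is due to Weyl (1912). Spectra of saddle-point matrices whose diagonal blocks are multiples of the identity appear in Björck (1967), Saunders (1995), and Fischer, Ramage, Silvester, and Wathen (1998).

Related ideas occur elsewhere. Bergamaschi et al. (2025) use Weyl's inequalities to account for inexact preconditioners, and Veselić and Veselić (2014) study eigenvalue monotonicity for quasidefinite and Stokes matrices. Winklmeier (2008) uses a variational principle to bound individual eigenvalues of block operators in terms of singular values of the off-diagonal block. Accordingly, what we offer is a simpler derivation, and we make no claim to a new type of bound.

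The purpose of this note is (i) to prove Theorem 1 of Ghannad et al. (2020) in full, using only the spectral theorem and the singular value decomposition (SVD); (ii) to obtain the inertia and the unregularized bounds from the same inequalities; and (iii) to prove a corrected form of their limiting result, Theorem 2.

Section 2 recalls the origin of $K_{2.5}$. Section 3 contains the comparison, and Section 4 applies it. In Section 5, we set the proof against its predecessors.

### Notation

For a vector $x$, we write $X:=\operatorname{diag}(x)$, and $x_{\min}$, $x_{\max}$ for its extreme components. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. The eigenvalues of $M$ are $\lambda_1(M)\le\lambda_2(M)\le\cdots$, with extremes $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$. The inertia counts positive, negative, and zero eigenvalues, in that order. Geometric and algebraic multiplicities agree for symmetric matrices, so we do not distinguish them.

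The singular values of $B\in\mathbb R^{m\times n}$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, with $\sigma_i(B):=0$ for every $i>\operatorname{rank}(B)$. Thus $\sigma_1(B)^2,\dots,\sigma_m(B)^2$ are the eigenvalues of $BB^T$. We set $\sigma_{\max}:=\sigma_1(A)$ and $\sigma_{\min}:=\sigma_m(A)$. As in Ghannad et al. (2020, Section 6), $\sigma_{\min}=0$ when the rows of $A$ are dependent.

## 2 Interior methods

Let $z$ be the vector of multipliers for the bounds in (1), and let $H:=\nabla^2\phi(x)\succeq0$. At an iterate with $(x,z)>0$, the Newton equations of a primal-dual interior method have the matrix

$$\begin{bmatrix}-(H+\delta_1^2I)&A^T&I\\ A&\delta_2^2I&0\\ Z&0&X\end{bmatrix}.$$

Eliminating the last block of unknowns and scaling on both sides by $\operatorname{diag}(X^{1/2},I)$ produces

$$K_{2.5}:=\begin{bmatrix}-\bigl(X^{1/2}(H+\delta_1^2I)X^{1/2}+Z\bigr)&X^{1/2}A^T\\ AX^{1/2}&\delta_2^2I\end{bmatrix}.\tag{K2.5}$$

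This formula makes sense for all $(x,z)\ge0$, and hence at a limit of the iterates. At such a point, the active and inactive sets are $\mathcal A:=\{j\mid x_j=0\}$ and $\mathcal I:=\{j\mid x_j>0\}$.

**Definition 1 (Strict complementarity)** *A pair $(x,z)\ge0$ is strictly complementary if, for each $j$, exactly one of $x_j$ and $z_j$ is zero.*

## 3 Preliminary results

We include the standard proof of the first result so that the argument is complete.

**Lemma 1 (Weyl, 1912)** *If $M\preceq N$ are symmetric of order $p$, then $\lambda_k(M)\le\lambda_k(N)$ for $k=1,\dots,p$.*

**Proof.** Take orthonormal eigenbases of $M$ and $N$, ordered by increasing eigenvalue. The last $p-k+1$ vectors for $M$ and the first $k$ vectors for $N$ span subspaces whose dimensions sum to $p+1$. These subspaces share a unit vector $w$, and $\lambda_k(M)\le w^TMw\le w^TNw\le\lambda_k(N)$. □

Fix $\delta\ge0$. For $\eta,\sigma\ge0$, the matrix

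$$\begin{bmatrix}-\eta&\sigma\\ \sigma&\delta\end{bmatrix}\quad\text{has eigenvalues}\quad f^\pm(\eta,\sigma):=\tfrac12\Bigl[\delta-\eta\pm\sqrt{(\eta+\delta)^2+4\sigma^2}\Bigr].\tag{2}$$

Because $\sigma$ appears only under the square root,

$$\text{as $\sigma$ grows from $0$, $\ f^-$ decreases strictly from $-\eta$ and $f^+$ increases strictly from $\delta$.}\tag{3}$$

**Proposition 1 (Comparison)** *Let $B\in\mathbb R^{m\times n}$ and $\delta\ge0$, and let $W=W^T\in\mathbb R^{n\times n}$ satisfy $\alpha I\preceq W\preceq\beta I$ with $\alpha\ge0$. Label the eigenvalues of*

$$K(W):=\begin{bmatrix}-W&B^T\\ B&\delta I\end{bmatrix}$$

*from the outside in, as $\theta_1^-\le\dots\le\theta_n^-\le\theta_m^+\le\dots\le\theta_1^+$. Then each of them satisfies*

$$f^\pm(\beta,\sigma_i(B))\le\theta_i^\pm\le f^\pm(\alpha,\sigma_i(B)).\tag{4}$$

**Proof.** Let $B=U\Sigma V^T$ be a full SVD and $q:=\operatorname{rank}(B)$. For $\eta\ge0$, the orthogonal matrix $\operatorname{diag}(V,U)$ transforms $K(\eta I)$ into

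$$\begin{bmatrix}-\eta I&\Sigma^T\\ \Sigma&\delta I\end{bmatrix}.$$

This matrix decouples into $q$ blocks (2) with $\sigma=\sigma_1(B),\dots,\sigma_q(B)$, together with $n-q$ diagonal entries $-\eta=f^-(\eta,0)$ and $m-q$ diagonal entries $\delta=f^+(\eta,0)$. By (3), its eigenvalues, labeled from the outside in, are $f^\pm(\eta,\sigma_i(B))$. Now apply Lemma 1 to

$$K(\beta I)\preceq K(W)\preceq K(\alpha I).\qquad\square$$

## 4 Eigenvalues of $K_{2.5}$

The following is Theorem 1 of Ghannad et al. (2020), with the inertia added. There is no restriction on the shape or rank of $A$.

**Theorem 1 (Eigenvalues at an interior iterate)** *Let $H\succeq0$, $(x,z)>0$, $\delta_1\ge0$ and $\delta_2>0$. Define*

$$\eta_{\min}:=(\lambda_{\min}(H)+\delta_1^2)x_{\min}+z_{\min},\qquad\eta_{\max}:=(\lambda_{\max}(H)+\delta_1^2)x_{\max}+z_{\max},$$

$$\begin{aligned}
\rho^-_{\min}&:=\tfrac12\Bigl[\delta_2^2-\eta_{\max}-\sqrt{(\eta_{\max}+\delta_2^2)^2+4\sigma_{\max}^2x_{\max}}\Bigr],\\
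\rho^-_{\max}&:=-\max\Bigl((\lambda_{\min}(H)+\delta_1^2)x_{\min},\ \min_j(\delta_1^2x_j+z_j)\Bigr),\\
\rho^+_{\min}&:=\tfrac12\Bigl[\delta_2^2-\eta_{\max}+\sqrt{(\eta_{\max}+\delta_2^2)^2+4\sigma_{\min}^2x_{\min}}\Bigr],\\
\rho^+_{\max}&:=\tfrac12\Bigl[\delta_2^2-\eta_{\min}+\sqrt{(\eta_{\min}+\delta_2^2)^2+4\sigma_{\max}^2x_{\max}}\Bigr].
\end{aligned}$$

*Then $\rho^-_{\min}\le\rho^-_{\max}<0<\rho^+_{\min}\le\rho^+_{\max}$. The matrix $K_{2.5}$ has $n$ eigenvalues in $[\rho^-_{\min},\rho^-_{\max}]$ and $m$ in $[\rho^+_{\min},\rho^+_{\max}]$, so its inertia is $(m,n,0)$.*

*When $\sigma_{\min}=0$, we have $\rho^+_{\min}=\delta_2^2$. The smallest positive eigenvalue equals $\delta_2^2$ if and only if the rows of $AX^{1/2}$ are dependent, and its multiplicity is then $m-\operatorname{rank}(AX^{1/2})$.*

**Proof.** We have $K_{2.5}=K(W)$ with $W=X^{1/2}(H+\delta_1^2I)X^{1/2}+Z$, $B=AX^{1/2}$ and $\delta=\delta_2^2$. These blocks satisfy

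$$(\lambda_{\min}(H)+\delta_1^2)X+Z\preceq W\preceq(\lambda_{\max}(H)+\delta_1^2)X+Z,\tag{5a}$$

$$x_{\min}AA^T\preceq BB^T\preceq x_{\max}AA^T.\tag{5b}$$

The outer matrices in (5a) are diagonal. Their entries show that Proposition 1 applies with $\beta=\eta_{\max}$, and with either $\alpha=\eta_{\min}$ or $\alpha=-\rho^-_{\max}$. By (5b), $\sigma_1(B)\le\sigma_{\max}\sqrt{x_{\max}}$ and $\sigma_m(B)\ge\sigma_{\min}\sqrt{x_{\min}}$. Hence (3) and (4) give

$$\rho^-_{\min}=f^-(\eta_{\max},\sigma_{\max}\sqrt{x_{\max}})\le\theta_1^-\le\theta_n^-\le f^-(-\rho^-_{\max},0)=\rho^-_{\max},\tag{6a}$$

$$\rho^+_{\min}=f^+(\eta_{\max},\sigma_{\min}\sqrt{x_{\min}})\le\theta_m^+\le\theta_1^+\le f^+(\eta_{\min},\sigma_{\max}\sqrt{x_{\max}})=\rho^+_{\max}.\tag{6b}$$

Here $\rho^-_{\max}\le-z_{\min}<0$. By (3), $\rho^+_{\min}\ge\delta>0$, and $\rho^+_{\min}=\delta$ if $\sigma_{\min}=0$.

Finally, (3) and (4) show that $\theta_i^+=\delta$ if $\sigma_i(B)=0$, and $\theta_i^+>\delta$ otherwise. The former holds for exactly $m-\operatorname{rank}(B)$ indices $i\le m$. □

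This completes the proof of the main result. We next consider a strictly complementary limit. With the active variables listed first, (K2.5) becomes

$$\begin{bmatrix}-Z_{\mathcal A}&0&0\\ 0&-G&X_{\mathcal I}^{1/2}A_{\mathcal I}^T\\ 0&A_{\mathcal I}X_{\mathcal I}^{1/2}&\delta_2^2I\end{bmatrix},\qquad G:=X_{\mathcal I}^{1/2}(H_{\mathcal{II}}+\delta_1^2I)X_{\mathcal I}^{1/2},\tag{7}$$

where $A_{\mathcal I}$ consists of the columns of $A$ indexed by $\mathcal I$, and $H_{\mathcal{II}}$ is the corresponding principal submatrix of $H$. If $\mathcal I$ is empty, (7) is diagonal and needs no analysis. Otherwise, let $x_{\min,\mathcal I}$ and $x_{\max,\mathcal I}$ be the extreme components of $x_{\mathcal I}$.

**Theorem 2 (Eigenvalues at a strictly complementary limit)** *Let $H\succeq0$, $\delta_1\ge0$ and $\delta_2>0$. Suppose that $(x,z)$ is strictly complementary, $\mathcal I$ is nonempty, and $G$ is positive definite. With $\delta=\delta_2^2$ in (2), define*

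$$\eta_{\min,\mathcal I}:=(\lambda_{\min}(H_{\mathcal{II}})+\delta_1^2)x_{\min,\mathcal I},\qquad\eta_{\max,\mathcal I}:=(\lambda_{\max}(H_{\mathcal{II}})+\delta_1^2)x_{\max,\mathcal I},$$

$$\begin{aligned}
\nu^-_{\min}&:=f^-\bigl(\eta_{\max,\mathcal I},\ \sigma_1(A_{\mathcal I})\sqrt{x_{\max,\mathcal I}}\bigr),\\
\nu^-_{\max}&:=-\eta_{\min,\mathcal I},\\
\nu^+_{\min}&:=f^+\bigl(\eta_{\max,\mathcal I},\ \sigma_m(A_{\mathcal I})\sqrt{x_{\min,\mathcal I}}\bigr),\\
\nu^+_{\max}&:=f^+\bigl(\eta_{\min,\mathcal I},\ \sigma_1(A_{\mathcal I})\sqrt{x_{\max,\mathcal I}}\bigr).
\end{aligned}$$

*Then $\nu^-_{\max}<0<\delta_2^2\le\nu^+_{\min}$. The spectrum of (7) consists of the numbers $-z_j$ for $j\in\mathcal A$, together with $|\mathcal I|$ eigenvalues in $[\nu^-_{\min},\nu^-_{\max}]$ and $m$ in $[\nu^+_{\min},\nu^+_{\max}]$. Its inertia is $(m,n,0)$. The smallest positive eigenvalue equals $\delta_2^2$ if and only if the rows of $A_{\mathcal I}$ are dependent, and its multiplicity is then $m-\operatorname{rank}(A_{\mathcal I})$.*

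*The two enclosures remain valid with $H$ in place of $H_{\mathcal{II}}$ and $\sigma_{\max}$ in place of $\sigma_1(A_{\mathcal I})$ in the definitions of the endpoints, although $\nu^-_{\max}$ may then vanish.*

**Proof.** The first block of (7) contributes the eigenvalues $-z_j<0$, $j\in\mathcal A$. The rest is $K(G)$ with $B=A_{\mathcal I}X_{\mathcal I}^{1/2}$, which has the same rank as $A_{\mathcal I}$. Inequalities (5) hold with $(H_{\mathcal{II}},A_{\mathcal I},x_{\mathcal I},0)$ in place of $(H,A,x,z)$. Thus Proposition 1 applies with $\alpha=\eta_{\min,\mathcal I}$ and $\beta=\eta_{\max,\mathcal I}$, and gives the enclosures as in (6).

Since $G$ is congruent to $H_{\mathcal{II}}+\delta_1^2I$, we have $\eta_{\min,\mathcal I}>0$. By (3), $\nu^+_{\min}\ge\delta>0$. The inertia follows. As before, $\theta_i^+=\delta$ exactly when $\sigma_i(B)=0$, which gives the multiplicity.

For the last assertion, replacing $H_{\mathcal{II}}$ by $H$ can only enlarge $[\alpha,\beta]$, and it keeps $\alpha\ge0$. Also, $A_{\mathcal I}A_{\mathcal I}^T\preceq AA^T$ gives $\sigma_1(A_{\mathcal I})\le\sigma_{\max}$. □

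Suppose that interior iterates converge to a point satisfying these assumptions, with $\delta_1$ and $\delta_2$ fixed. The matrices $K_{2.5}$ are then nonsingular and converge to a nonsingular matrix, so their condition numbers are bounded.

The last assertion of Theorem 2 recovers three of the four endpoints in Theorem 2 of Ghannad et al. (2020). We depart from the statement in that report in three places, each time out of necessity.

1. *The endpoint $\nu^+_{\min}$ uses $\sigma_m(A_{\mathcal I})$ instead of $\sigma_m(A)$.* Take $A=[\,1\ \ 1\,]$, $b=1$, $\phi(x)=x_1-x_2$ and $\delta_1=\delta_2=1$. The solution of (1) is $x=(0,1)$, $r=0$, with $z=(1,0)$. The eigenvalues of (7) are $-1$ and $\pm\sqrt2$. Using $\sigma_m(A)=\sqrt2$ would give the false lower bound $\sqrt3$ on the positive eigenvalue.

2. *The multiplicity is $m-\operatorname{rank}(A_{\mathcal I})$ instead of $|\mathcal I|-\operatorname{rank}(A_{\mathcal I})$.* For $A=[\,1\ \ 1\,]^T$, $H=1$, $x=1$ and $z=0$, the latter number is zero, yet $(0,1,-1)$ is an eigenvector for $\delta_2^2$.

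3. *The strict inequality $\nu^-_{\max}<0$ uses $H_{\mathcal{II}}$ instead of $H$.* If $H=\operatorname{diag}(0,1)$, $\delta_1=0$ and $\mathcal I=\{2\}$, then $G$ is positive definite while $\lambda_{\min}(H)+\delta_1^2=0$.

None of these points affects Theorem 1. We finish with the unregularized case, which needs no continuity argument.

**Corollary 1 (Enclosures without regularization)** *The enclosures of Theorems 1 and 2 also hold for $\delta_2=0$, with $\rho^+_{\min}\ge0$ and $\nu^+_{\min}\ge0$. Those of Theorem 2 also hold for singular $G$, with $\nu^-_{\max}=0$.*

**Proof.** Proposition 1 allows $\delta=0$ and $\alpha=0$, and the derivation of the enclosures used only that proposition, (3) and (5). □

## 5 Discussion

Beyond the block estimates (5), the proof of Theorem 1 consists of the relation $K(\beta I)\preceq K(W)\preceq K(\alpha I)$ and the diagonalization of its two ends. It replaces the separate energy estimates for the four endpoints, the analysis of the eigenspace of $\delta_2^2$, and the saddle-point inertia lemma used by Ghannad et al. (2020). The inner endpoints, usually the harder ones, need no more work than the outer ones.

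The argument of Bergamaschi and Bergamaschi (2026, Theorem 4) also treats the endpoints together. In our notation, it sets aside eigenvalues $\theta\in[-\beta,-\alpha]$ and inverts $W+\theta I$ for the others. It then invokes a lemma on Rayleigh quotients of an inverse, solves a quadratic equation, and uses the monotonicity of both roots in every parameter. It does not count eigenvalues, so the multiplicity in Theorem 1 would require a further argument. Our proof keeps only the quadratic formula and the evident monotonicity (3). The SVD and Lemma 1 remove the case distinction, the elimination, the lemma on inverses, and the study of $f^\pm$ as functions of $\eta$. They also supply the count.

The comparison explains the form of the bounds, since (4) is an equality when $\alpha=\beta$. In particular, all four endpoints of Theorem 1 are eigenvalues of $K_{2.5}$ when $H=0$, $X$ and $Z$ are multiples of the identity, and $\operatorname{rank}(A)<n$.

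The same proof handles a general symmetric trailing block $C$ with $0\preceq\delta'I\preceq C\preceq\delta''I$. We use $\delta'I$ in the lower comparison matrix and $\delta''I$ in the upper one, and obtain (4) with $\delta=\delta'$ on the left and $\delta=\delta''$ on the right.
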